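# The Optimal Error of Longitudinal Frequency Estimation That Hides a Group of Relabelings

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOLOHA protocol hashes a domain of size $k$ into $g$ cells before memoizing, which lowers its longitudinal budget from $k\epsilon_\infty$ to $g\epsilon_\infty$. We ask which relabelings of a user's values such a transcript hides, and what it costs to hide a prescribed group $G$ of them. LOLOHA hides only those that preserve its hash cells. We then determine, up to universal constants, the minimax error for every transitive $G$, every number of collections and large $n$. With lifetime budget $\epsilon\le1$ and per-step budget $\eta\le1$, the error of a long collection from $n$ users is
$$\Theta\Big(\frac{\kappa(G)}{n\epsilon^2\eta^2}\Big),\qquad \kappa(G)=\Big(\frac1k\sum_i d_i^{3/2}\Big)^2,$$
where the $d_i$ are the dimensions of the nontrivial irreducible summands of $\mathbb C^k$. A one-bit protocol attains this error, and the lower bound covers arbitrary stateful clients and biased estimators. Thus the offset of a freely evolving counter can be hidden forever at no cost in $k$, whereas hiding all relabelings costs a factor $k$.

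## 1 Introduction

Telemetry systems query the same users repeatedly and publish a histogram after each round. Under local differential privacy (LDP), a fixed budget cannot cover an unbounded sequence of arbitrary values. Deployed systems therefore use **memoization** [2, 3]. A permanent randomized response (PRR) is stored once, and an instantaneous randomized response (IRR) perturbs it at every collection.

Arcolezi, Pinzón, Palamidessi and Gambs [1] reduced the number of stored responses by hashing first. They account for the gain with a definition whose input is a permutation of the domain, shuffled before it is sanitized. The server, however, sees the reports in order. This raises two questions. *Which permutations does the ordered transcript hide? What is the least error at which a prescribed group $G$ of permutations can be hidden?*

Hiding $G$ means that the sequences $(v_1,v_2,\ldots)$ and $(\sigma v_1,\sigma v_2,\ldots)$ are $\epsilon$-indistinguishable for all $\sigma\in G$. Cyclic shifts conceal the level of a counter, and translations conceal where a trajectory takes place. The symmetric group $S_k$ conceals everything except which values are equal, as in the behavior patterns of Ding, Kulkarni and Yekhanin [3]. We express the role of the IRR step by also requiring that the value at any single step be protected with budget $\eta$.

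**Main contributions.**

- We give a protocol, Equivariant Local Hashing (ELH), for every transitive group, and a matching lower bound. In particular, the costs $\epsilon^{-2}$ and $\eta^{-2}$ of the two randomizations must multiply, however the client is designed.
- For $S_k$ we find the optimal error at every $\epsilon>0$. In long collections with $\eta\le1$, one-time accuracy requires $\epsilon=\Omega(k)$. No form of domain reduction avoids this.
- Without the per-step guarantee, we find the optimal error for one-bit reports and for unrestricted reports. The two can differ by a factor $k^{1/2-o(1)}$, although one bit suffices for a single collection [7].

**Outline.** Section 2 fixes the model. Section 3 presents ELH and its guarantees. Section 4 proves the lower bounds and evaluates them on examples. Sections 5 and 6 cover related work and open questions.

## 2 Preliminaries

**Notation.** The domain is $V$, with $|V|=k\ge2$. On $\mathbb C^V$ we use the normalized inner product $\langle h,h'\rangle=\frac1k\sum_v h(v)\overline{h'(v)}$ and its norm $\|\cdot\|$. We write $\epsilon_*=\min(\epsilon,\epsilon^2)$. Implicit constants are universal.

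### 2.1 Problem Statement

Each of $n$ users holds an arbitrary sequence $\mathbf v\in V^\tau$ and runs the same client $\mathcal M$ with independent coins. The client first sends a data-independent header $Y_0$, such as a hash function. On receiving $v_t$, it sends a finite string $Y_t$. It may keep any private state. We write $\mathcal M(\mathbf v)=(Y_0,\ldots,Y_\tau)$. A client has *$b$-bit reports* if $Y_1,\ldots,Y_\tau$ lie in a set of size $2^b$.

From all messages up to time $t$, the server computes an estimate $\hat f_t$ of the current histogram $f_t$. The error of a protocol is
$$\mathrm{MSE}=\max_{\text{data}}\ \max_t\ \mathbb E\|\hat f_t-f_t\|^2 .$$

### 2.2 Permutation Groups

Let $G$ be a transitive group of permutations of $V$. Fix $o\in V$ with stabilizer $G_o$. We use standard representation theory [17].

For an irreducible unitary representation $\rho$ of $G$ on $W_\rho=\mathbb C^{d_\rho}$, let $m_\rho$ be its multiplicity in $\mathbb C^V$. Unless stated otherwise, sums over $\rho$ range over the nontrivial irreducibles with $m_\rho\ge1$. Let $\Pi_\rho$ be the orthogonal projection of $\mathbb C^V$ onto the sum of the copies of $\rho$. Its rank is $D_\rho=m_\rho d_\rho$, and $\sum_\rho D_\rho=k-1$. For positive weights $c=(c_\rho)$, define
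$$\Phi(c)=\Big(\frac1k\sum_\rho D_\rho\sqrt{c_\rho}\Big)^2 .$$
The choice $c_\rho=d_\rho$ gives $\kappa(G)$.

By Frobenius reciprocity, the $G_o$-fixed vectors of $W_\rho$ have an orthonormal basis $a^1,\ldots,a^{m_\rho}$. For $v=\sigma o$, put $a_v^j=\rho(\sigma)a^j$. Then $a^j_{\sigma v}=\rho(\sigma)a_v^j$ for all $\sigma$ and $v$. We regard $W_\rho$ as $\mathbb R^{2d_\rho}$, with the real part of the inner product written $x\cdot a$. We have
$$\mathbf 1[v=w]=\frac1k+\sum_\rho\frac{d_\rho}{k}\sum_{j=1}^{m_\rho}a_v^j\cdot a_w^j. \tag{1}$$
Indeed, the sum of $d_\rho\operatorname{tr}\rho$ over all irreducibles equals $|G|$ at the identity and $0$ elsewhere. For $v=\sigma o$ and $w=\sigma'o$, average this over the coset $\sigma'^{-1}\sigma G_o$ and take real parts.

### 2.3 The LOLOHA Protocol

A LOLOHA client [1] sends a uniformly random member $H:V\to[1..g]$ of a finite universal hash family. For each cell it memoizes an independent $g$-ary randomized response with budget $\epsilon_\infty$. At time $t$ it applies a fresh randomized response to the entry stored for $H(v_t)$.

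## 3 Equivariant Local Hashing

We first state the guarantee and determine when LOLOHA provides it.

**Definition 3.1 (Relabeling privacy).** Let $\epsilon>0$ and $0<\eta\le\infty$. A client is *$(G,\epsilon,\eta)$-private* if, for all events $E$:

- **(P1)** $\Pr[\mathcal M(\mathbf v)\in E]\le e^\epsilon\Pr[\mathcal M(\sigma\mathbf v)\in E]$ for all $\mathbf v$ and all $\sigma\in G$;
- **(P2)** $\Pr[\mathcal M(\mathbf v)\in E]\le e^\eta\Pr[\mathcal M(\mathbf v')\in E]$ whenever $\mathbf v,\mathbf v'$ differ at one step.

The value $\eta=\infty$ means that (P2) is dropped. By transitivity, (P1) includes lifetime $\epsilon$-LDP for constant sequences.

**Theorem 3.2 (What LOLOHA hides).** *LOLOHA satisfies (P1) with a finite $\epsilon$ independent of $\tau$ if and only if $G$ permutes the nonempty cells of every $H$ in the family. In that case $\epsilon=g\epsilon_\infty$ suffices.*

*Proof.* Suppose $G$ permutes the cells. Given $H$, the transcripts on $\mathbf v$ and $\sigma\mathbf v$ are the same randomized function of two tables. Each table has at most $g$ independent entries, and corresponding entries have likelihood ratio at most $e^{\epsilon_\infty}$.

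Otherwise, $H(v)=H(w)$ and $H(\sigma v)\ne H(\sigma w)$ for some $H,\sigma,v,w$. Take $\mathbf v=(v,w,v,w,\ldots)$. Consider the event that the header is $H$ and that the most frequent reports at odd and at even times differ. Its probability tends to $0$ on $\mathbf v$ and to a positive limit on $\sigma\mathbf v$. ∎

A universal family contains a nonconstant function. So when $g<k$, LOLOHA has no finite lifetime budget for any primitive group, such as $S_k$ or the shifts modulo a prime. This does not contradict [1], whose definition discards the order of the reports.

We study three settings, each with its own weights.

| Setting | Assumptions | Weight $c_\rho$ |
|---|---|---|
| A | any $G$; $\epsilon,\eta\le1$ | $\max\{\eta^{-2},\ \min(\tau,d_\rho\eta^{-2})/\epsilon^2\}$ |
| B | $G=S_k$; any $\epsilon$; $\eta\le1$ | $\max\{\eta^{-2},\ \min(\tau,k\eta^{-2})/\epsilon_*\}$ |
| C | any $G$; $\epsilon\le1$; $\eta=\infty$; $b$-bit reports, $1\le b\le\infty$ | $c_\rho^{(i)}=\min\{\tau,\ d_\rho/\min(m_\rho,i)\}/\epsilon^2$ |

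In Setting C we take $i=b$ for the upper bound and $i=2^b-1$ for the lower bound.

### 3.1 Overview of ELH

ELH embeds the domain in one irreducible representation and hashes it with a random hyperplane, as in [9]. Relabeling the data then amounts to rotating the hyperplane. The client therefore keeps the hash function secret, and the server receives only a noisy version of it, given by the hemisphere randomizer of [8].

For short collections it is cheaper to publish the hyperplane and correlate the noise over time. We use the following variant of the randomizers of [5, 6], which also controls single flips.

**Lemma 3.3 (Correlated signs).** *For $N\ge1$, $\epsilon>0$ and $0<\eta\le1$, there is a distribution $\mathcal Z(N,\epsilon,\eta)$ on $\{\pm1\}^N$ such that:*

1. *any two points have probability ratio at most $e^\epsilon$;*
2. *points differing in one coordinate have probability ratio at most $e^\eta$;*
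3. *all coordinates have the same mean, which is at least $\frac1{20}\min(\eta,\sqrt{\epsilon_*/N})$.*

*Proof.* First let $\epsilon\le1$. Put $\omega=N^{-1/2}$ and $\alpha=\min(\tanh(\epsilon/2),\eta/(4\omega))<1/2$. Give $z$ the probability $2^{-N}(1+\alpha\sin(\omega\sum_i z_i))$. These sum to $1$ because the sine is odd. The two ratios are at most $(1+\alpha)/(1-\alpha)\le e^\epsilon$ and $1+4\alpha\omega\le e^\eta$. Each coordinate has mean
$$\alpha\sin\omega\,\cos^{N-1}\omega\ \ge\ 0.42\,\alpha\omega\ \ge\ \tfrac1{10}\min(\eta,\epsilon/\sqrt N).$$
Here we used $\sin\omega\ge0.84\omega$, $\cos^{N-1}\omega\ge(1-\frac1{2N})^{N-1}\ge\frac12$ and $\tanh(\epsilon/2)\ge0.46\epsilon$.

For $\epsilon>1$, concatenate $\lfloor\epsilon\rfloor$ independent blocks with budget $1$ and length $\lceil N/\lfloor\epsilon\rfloor\rceil\le\max(1,4N/\epsilon)$. Discarding the surplus coordinates preserves all three properties. ∎

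### 3.2 Client-Side of ELH

The parameters are a distribution $(\pi_\rho)$ and, for each $\rho$, a mode and a report length $b_\rho\le m_\rho$. We require $b_\rho=1$ unless $\eta=\infty$ and the mode is *memoized*.

> **Algorithm 1: Client-side of ELH.**
> 1. Draw $\rho\sim\pi$, a uniform set $J\subseteq[1..m_\rho]$ of size $b_\rho$, and a uniform unit vector $x\in W_\rho$. Send $(\rho,J,x)$.
> 2. *Memoized mode.* Let $\alpha=\tanh(\epsilon/2)$. Store a unit vector $x'$ with density $1+\alpha\operatorname{sgn}(x\cdot x')$ relative to the uniform law (PRR step). Let $z_1,z_2,\ldots$ be independent signs with mean $\beta=\tanh(\eta/2)$ (IRR noise).
> 3. *Fresh mode.* Let $x'=x$ and $z\sim\mathcal Z(\tau,\epsilon,\min(\eta,1))$. Let $\beta$ be the mean of $z_1$.
> 4. At time $t$, send $Y_t^j=z_t\operatorname{sgn}(x'\cdot a^j_{v_t})$ for each $j\in J$.

**Privacy analysis.**

**Theorem 3.4 (Privacy of ELH).** *Algorithm 1 is $(G,\epsilon,\eta)$-private.*

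*Proof.* Condition on the header. In memoized mode, running on $\sigma\mathbf v$ with $x'$ is the same as running on $\mathbf v$ with $\rho(\sigma)^{-1}x'$. Both vectors have densities in $[1-\alpha,1+\alpha]$, and $(1+\alpha)/(1-\alpha)=e^\epsilon$. This proves (P1). If $\eta<\infty$, then given $x'$, changing $v_t$ affects one binary randomized response with budget $\eta$. This proves (P2).

In fresh mode, the transcript is $z$ multiplied coordinatewise by signs, of which the $t$-th depends only on $v_t$. Lemma 3.3 gives both properties. ∎

### 3.3 Server-Side of ELH

For $x$ uniform on the unit sphere of $\mathbb R^{2d_\rho}$, let $\gamma_\rho=\mathbb E|x_1|$. By symmetry,
$$\mathbb E[x\operatorname{sgn}(x\cdot a)]=\gamma_\rho a\quad\text{for every unit vector }a. \tag{2}$$
A standard Gaussian vector has mean length at most $\sqrt{2d_\rho}$, and its coordinates have mean absolute value $\sqrt{2/\pi}$. Hence $\gamma_\rho^2\ge1/(\pi d_\rho)$.

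Put $\lambda_\rho=\alpha\beta\gamma_\rho^2$ in memoized mode and $\lambda_\rho=\beta\gamma_\rho$ in fresh mode.

> **Algorithm 2: Server-side of ELH.** For each $t$ and $w\in V$, output
> $$\hat f_t(w)=\frac1k+\frac1n\sum_{\text{users}}\frac{D_\rho}{k\,\pi_\rho b_\rho\lambda_\rho}\sum_{j\in J}Y_t^j\,(x\cdot a_w^j).$$

**Proposition 3.5 (Utility of ELH).** *Let $\hat c_\rho=1/(2d_\rho b_\rho\lambda_\rho^2)$ and $\pi_\rho\propto D_\rho\sqrt{\hat c_\rho}$. For all data, $t$ and $w$, the estimate $\hat f_t(w)$ is unbiased and has variance at most $\Phi(\hat c)/n$.*

*Proof.* Condition on $\rho$ and $J$. Applying (2) once in fresh mode, or twice in memoized mode, gives
$$\mathbb E[Y_t^j(x\cdot a_w^j)]=\lambda_\rho\,a^j_{v_t}\cdot a_w^j .$$
Averaging over $J$ and $\rho$ and using (1) proves unbiasedness.

Next, $\mathbb E(\sum_{j\in J}Y_t^j\,x\cdot a_w^j)^2=b_\rho/(2d_\rho)$. In fresh mode this is immediate, as $b_\rho=1$. In memoized mode, fix $x'$ and $z_t$. The square is even in $x$, so the odd part of the density contributes nothing, and the $a_w^j$ are orthonormal.

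Each user's term thus has second moment $\sum_\rho(D_\rho/k)^2\hat c_\rho/\pi_\rho=\Phi(\hat c)$. The users are independent. ∎

### 3.4 Selecting and Optimizing the Parameters

**Theorem 3.6 (Upper bound).** *For all $n$ and $\tau$, there are $(G,\epsilon,\eta)$-private protocols with $\mathrm{MSE}=O(\Phi(c)/n)$ in Settings A and B, using one-bit reports, and with $\mathrm{MSE}=O(\Phi(c^{(b)})/n)$ in Setting C.*

*Proof.* The bound on $\gamma_\rho$ and Lemma 3.3 give
$$\hat c_\rho\le\frac{\pi^2d_\rho}{2b_\rho\alpha^2\beta^2}\ \ \text{(memoized)},\qquad \hat c_\rho\le\frac{\pi}{2\beta^2}=O\big(\max(1,\eta^{-2},\tau/\epsilon_*)\big)\ \ \text{(fresh)}.$$
Choose the better mode for each $\rho$. In Setting C, use $b_\rho=\min(m_\rho,b)$ in memoized mode. This proves Settings A and C.

In Setting B, use the better of fresh mode and the following protocol. The header is a uniform $H:V\to\{\pm1\}$. The client stores $\zeta\sim\mathcal Z(k,\epsilon,1)$, whose coordinates have mean $\beta'$. It reports $Y_t=z_t\zeta_{v_t}H(v_t)$, with independent signs $z_t$ of mean $\beta=\tanh(\eta/2)$.

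Given $H$, any two values of the table $\zeta H$ have probability ratio at most $e^\epsilon$, which gives (P1). The signs $z_t$ give (P2). Finally, $Y_tH(w)/(\beta\beta')$ has mean $\mathbf 1[v_t=w]$ and second moment $O(\eta^{-2}\max(1,k/\epsilon_*))$. ∎

**Counters.** For shifts modulo $k$, memoized mode is simple. The header consists of a frequency $j\in[1..k-1]$ and an angle. The secret angle $\psi$ is drawn from the half-circle around the public one with probability $e^\epsilon/(e^\epsilon+1)$, and from the other half otherwise. Each report is a randomized response on $\operatorname{sgn}\cos(2\pi jv_t/k-\psi)$. Since $\gamma_\rho=2/\pi$, the variance is below $3.05/(n\alpha^2\beta^2)$ for every $k$ and $\tau$.

## 4 Theoretical Comparison

We now compare these protocols with all others that offer the same guarantee.

**Theorem 4.1 (Lower bound).** *In Settings A and B, and in Setting C with $c=c^{(2^b-1)}$, every $(G,\epsilon,\eta)$-private protocol with $n\ge k^2\max_\rho c_\rho$ users satisfies*
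$$\mathrm{MSE}\ \ge\ \frac{\Phi(c)}{3400\,n}.$$

This matches Theorem 3.6 in Settings A and B, where the lower bound allows reports of any length. It also matches in Setting C for $b=1$ and $b=\infty$.

We use one elementary fact repeatedly.

> **(F)** A positive function on a finite set with mean $1$ and $\max/\min\le e^\delta$ takes values in $[e^{-\delta},e^\delta]$. If $\delta\le1$, its range has length at most $e^\delta-1\le2\delta$, so its variance is at most $\delta^2$.

### 4.1 Decomposing a Report

In the *reference experiment*, $v_1,\ldots,v_\tau\in V$ and $\sigma\in G$ are independent and uniform, and the client runs on $\mathbf v$. Define the *pattern* $p_t=\sigma^{-1}v_t$. Then $\sigma,p_1,\ldots,p_\tau$ are also independent and uniform. Let
$$S_t=(Y_0,p_1,Y_1,\ldots,p_{t-1},Y_{t-1}),$$
and let $\nu_t$ be the law of $\sigma$ given $S_t$. Each of $v_t$ and $p_t$ is independent of $(\sigma,S_t)$.

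The header is independent of the data, so (P1) and (P2) hold conditionally on almost every header. By Bayes' rule and (P1), $\nu_t$ has $\max/\min\le e^\epsilon$. So (F) gives
$$\mathrm{KL}(\nu_t\|\mathrm{unif})\le\epsilon_*,\qquad\text{and}\qquad\chi^2(\nu_t\|\mathrm{unif})\le\epsilon^2\ \text{ if }\epsilon\le1. \tag{3}$$

For a step $t$, define random vectors $s,\varphi\in\mathbb R^V$, each with coordinate sum zero, by
$$\Pr[v_t=v\mid S_t,Y_t]=\frac{1+s(v)}k,\qquad\Pr[p_t=p\mid S_t,Y_t]=\frac{1+\varphi(p)}k .$$
Define the operator $P$ by $(Ph)(v)=\sum_\sigma\nu_t(\sigma)h(\sigma^{-1}v)$.

The next lemma says that, at some step, the information about the value is essentially information about the pattern, blurred by the uncertainty about $\sigma$.

**Lemma 4.2 (Decomposition).** *Suppose $\min(\epsilon,\eta)\le1$. There is a step $t$ at which*
$$s=P\varphi+r,\qquad\mathbb E\|r\|^2\le11\epsilon_*/\tau,\qquad 1+s\ge1/e .$$
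*If $\eta\le1$, then $1+s$ and $1+\varphi$ both have $\max/\min\le e^\eta$.*

*Proof.* Fix $t$, condition on $S_t$, and write $\nu=\nu_t$. Let $Q(y|\sigma,v)$ be the probability of $Y_t=y$ given $\sigma$ and $v_t=v$. Define
$$K(y|v)=\sum_\sigma\nu(\sigma)Q(y|\sigma,v),\qquad T(y|p)=\sum_\sigma\nu(\sigma)Q(y|\sigma,\sigma p),$$
$$L(y|v)=\sum_\sigma\nu(\sigma)T(y|\sigma^{-1}v).$$
Thus $K$ is the law of the report given $v_t$, and $T$ is its law given $p_t$. All three kernels average over their input to $q(y)=\Pr[Y_t=y\mid S_t]$. At $y=Y_t$,
$$1+s=K(y|\cdot)/q(y),\qquad1+\varphi=T(y|\cdot)/q(y),\qquad1+P\varphi=L(y|\cdot)/q(y).$$

We claim that $K/q$ and $L/q$ lie in $[1/e,e]$.

If $\eta\le1$, then (P2) gives $Q(y|\sigma,v)\le e^\eta Q(y|\sigma,v')$, because $\sigma$ and $S_t$ fix the earlier inputs. The kernels $K,T,L$ inherit this inequality. This proves the claim and the last assertion of the lemma.

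If $\epsilon\le1$, Bayes' rule gives $\nu(\sigma)Q(y|\sigma,\sigma p)=T(y|p)\,\nu'(\sigma)$, where $\nu'$ is the value of $\nu_{t+1}$ when $(p_t,Y_t)=(p,y)$. Hence both $K(y|v)$ and $L(y|v)$ are sums over $\sigma$ of $T(y|\sigma^{-1}v)$, with coefficients within a factor $e$ of $1/|G|$. By transitivity, $\frac1{|G|}\sum_\sigma T(y|\sigma^{-1}v)=q(y)$. This proves the claim.

It follows that $(K-L)^2/q\le4e(\sqrt K-\sqrt L)^2$. The squared Hellinger distance is at most the KL divergence, which is jointly convex. So $r=s-P\varphi$ satisfies
$$\mathbb E[\|r\|^2\mid S_t]=\frac1k\sum_{v,y}\frac{(K(y|v)-L(y|v))^2}{q(y)}\le\frac{4e}k\sum_{v,\sigma}\nu(\sigma)\,\mathrm{KL}\big(Q(\cdot|\sigma,v)\,\|\,T(\cdot|\sigma^{-1}v)\big).$$
The expectation of the right side is $4e\,I(\sigma;Y_t\mid S_t,p_t)$. By the chain rule and (3),
$$\sum_{t=1}^\tau I(\sigma;Y_t\mid S_t,p_t)=I(\sigma;S_{\tau+1})\le\epsilon_* .$$
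Choose the step with the smallest term. ∎

### 4.2 Information per Representation

Fix the step of Lemma 4.2, write $\nu=\nu_t$, and put $F_\rho=\mathbb E\|\Pi_\rho s\|^2$.

**Lemma 4.3 (Information bound).** *With the weights of Theorem 4.1, $\sum_\rho c_\rho F_\rho\le40$.*

*Proof.* Let $A_\rho=\mathbb E\|\Pi_\rho P\varphi\|^2$. Then $F_\rho\le2A_\rho+2\,\mathbb E\|\Pi_\rho r\|^2$. So for any $u_\rho\ge0$,
$$\sum_\rho\frac{\min(\tau,u_\rho)}{\epsilon_*}F_\rho\ \le\ 22+\frac2{\epsilon_*}\sum_\rho u_\rho A_\rho . \tag{4}$$
If $\eta\le1$, then (F) gives $\|\varphi\|^2\le\eta^2$ and $\sum_\rho\eta^{-2}F_\rho\le1$.

On the range of $\Pi_\rho$, the operator $P$ acts as $m_\rho$ copies of $\rho(\nu)=\sum_\sigma\nu(\sigma)\rho(\sigma)$. For $\epsilon\le1$, Plancherel's identity and (3) give
$$\sum_\rho d_\rho\|\rho(\nu)\|_{\mathrm{HS}}^2\le\epsilon^2. \tag{5}$$
In particular $\|\rho(\nu)\|_{\mathrm{op}}^2\le\epsilon^2/d_\rho$, and therefore
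$$\sum_\rho d_\rho A_\rho\le\epsilon^2\,\mathbb E\|\varphi\|^2. \tag{6}$$

*Setting A.* Take $u_\rho=d_\rho/\eta^2$ in (4) and apply (6). The total is at most $1+22+2$.

*Setting B.* There is only one $\rho$. Fix $S_t,Y_t$ and put $h=P\varphi$. The function $X(\sigma)=\sum_vh(v)\varphi(\sigma^{-1}v)$ has mean $0$ under the uniform law and mean $k\|h\|^2$ under $\nu$.

Under the uniform law, reveal the values $\sigma^{-1}v$ in decreasing order of $|h(v)|$. Two possible outcomes at $v$ can be coupled by a swap with a later position $v'$. By (F), this changes $X$ by at most $|h(v)-h(v')|\cdot2\eta\le4\eta|h(v)|$. Hoeffding's lemma, applied to each martingale increment, gives
$$\ln\mathbb E_{\mathrm{unif}}\,e^{\mu X}\le2\mu^2\eta^2k\|h\|^2 .$$
The variational formula for KL and (3) yield $\mu k\|h\|^2\le\epsilon_*+2\mu^2\eta^2k\|h\|^2$. With $\mu=1/(4\eta^2)$ we obtain $\|h\|^2\le8\eta^2\epsilon_*/k$. Taking $u_\rho=k/\eta^2$ in (4), the total is at most $1+22+16$.

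*Setting C.* Since $T\le1$,
$$\mathbb E[\|\varphi\|^2\mid S_t]=\sum_y\frac1k\sum_p\frac{T(y|p)^2}{q(y)}-1\le2^b-1 .$$
So (6) gives $\sum_\rho d_\rho A_\rho/(2^b-1)\le\epsilon^2$, trivially so if $b=\infty$.

For any $h\in\mathbb C^V$, we have $\langle h,\varphi\rangle=\mathbb E[h(p_t)\mid S_t,Y_t]-\mathbb E\,h(p_t)$. Conditional expectation does not increase variance, so $\mathbb E[|\langle h,\varphi\rangle|^2\mid S_t]\le\|h\|^2$. Apply this to the images under $P^*$ of an orthonormal basis of the range of $\Pi_\rho$, and sum:
$$\mathbb E[\|\Pi_\rho P\varphi\|^2\mid S_t]\le m_\rho\|\rho(\nu)\|_{\mathrm{HS}}^2 .$$
By (5), $\sum_\rho d_\rho A_\rho/m_\rho\le\epsilon^2$. Taking $u_\rho=d_\rho/m_\rho+d_\rho/(2^b-1)$ in (4), the total is at most $22+4$. ∎

### 4.3 From Information to Error

*Proof of Theorem 4.1.* We use the van Trees argument [13]. Clipping does not increase the error, so assume $\hat f_t\in[0,1]^V$.

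Let $\xi\in[-\frac14,\frac14]^V$ have independent coordinates with density $4\cos^2(2\pi\xi_v)$, whose Fisher information is $16\pi^2$. With $\bar\xi$ the average coordinate, put
$$\theta(v)=\frac{1+\xi_v-\bar\xi}k\ \ge\ \frac1{2k}.$$
Given $\xi$, run an independent reference experiment for each user, except that $v_t$ is drawn from $\theta$. Reveal every user's pair $(S_t,Y_t)$. These pairs include all that the server has received by time $t$.

The law of $S_t$ and the kernel $K$ are unchanged. Relative to its reference law, each pair therefore has density
$$\Delta=\sum_v\theta(v)(1+s(v))=1+\langle\xi,s\rangle\ \ge\ \tfrac12 .$$

Let $\Lambda$ be the gradient in $\xi$ of the log joint density of $\xi$ and the pairs. It is the sum of the prior score and $n$ user scores $s/(k\Delta)$. Given $\xi$, the user scores are independent and centered. Hence
$$\mathbb E\|\Pi_\rho\Lambda\|^2\le\frac{16\pi^2D_\rho}k+\frac{2nF_\rho}{k^2}.$$

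The prior vanishes on the boundary, so integration by parts gives
$$\mathbb E[(\hat f_t-\theta)(w)\,\Lambda(v)]=\frac{\partial\theta(w)}{\partial\xi_v}=\frac{\mathbf 1[v=w]-1/k}k .$$
Thus $\mathbb E\langle\Pi_\rho(\hat f_t-\theta),\Pi_\rho\Lambda\rangle=D_\rho/k^2$. Applying Cauchy–Schwarz twice,
$$\mathbb E\|\hat f_t-\theta\|^2\ \ge\ \sum_\rho\frac{(D_\rho/k)^2}{16\pi^2kD_\rho+2nF_\rho}\ \ge\ \frac{\Phi(c)}{\sum_\rho c_\rho(16\pi^2kD_\rho+2nF_\rho)}\ \ge\ \frac{\Phi(c)}{238\,n}.$$
The last step uses Lemma 4.3 and $n\ge k^2\max_\rho c_\rho$.

It remains to pass from $\theta$ to $f_t$. Since $\mathbb E\|f_t-\theta\|^2\le1/(nk)$,
$$\frac{\Phi(c)}{238\,n}\le2\,\mathrm{MSE}+\frac2{nk}.$$
In the unmodified reference experiment, the users' values at time $t$ are independent given the pairs, and every posterior probability is at least $1/(ek)$. The posterior variance of $f_t$ then gives
$$\mathrm{MSE}\ge\frac1{nk}\cdot\frac{k-1}{ek}\ge\frac1{6nk}.$$
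Therefore $\Phi(c)/(238n)\le14\,\mathrm{MSE}$. ∎

### 4.4 Discussion

Assume from now on that $n$ is as in Theorem 4.1 and that $\tau\ge k\max(1,\eta^{-2})$. The optimal error in Setting A is then $\Theta(\kappa(G)/(n\epsilon^2\eta^2))$. In Setting C it is $\Theta(\kappa(G)/(n\epsilon^2))$ for one-bit reports and $\Theta(\kappa'(G)/(n\epsilon^2))$ for unrestricted reports, where $\kappa'(G)=\Phi((d_\rho/m_\rho)_\rho)$.

| Data | Hidden relabelings | Irreducibles | $\kappa(G)$ | $\kappa'(G)$ |
|---|---|---|---|---|
| counters, positions on a torus | shifts | $d_\rho=m_\rho=1$ | $\Theta(1)$ | $\Theta(1)$ |
| rankings of $\ell$ items | renaming the items | $m_\rho=d_\rho$ | $k^{1/2-o(1)}$ | $\Theta(1)$ |
| $\ell$ binary attributes | flipping and permuting them | $d_j=\binom\ell j$, $m_j=1$ | $\Theta(k/\sqrt{\log k})$ | $\Theta(k/\sqrt{\log k})$ |
| categories | any 2-transitive group | $d=k-1$, $m=1$ | $\Theta(k)$ | $\Theta(k)$ |

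For rankings, $k=\ell!$ and there are $N=k^{o(1)}$ irreducibles, one for each partition of $\ell$. Their squared dimensions sum to $k$, and those with $d_\rho^2<k/(2N)$ contribute less than $k/2$. This gives the stated value of $\kappa$.

**Communication.** For rankings in Setting C, error $O(1/(n\epsilon^2))$ requires $(\frac12-o(1))\log_2k$ bits per report, because $\Phi(c^{(2^b-1)})\ge\kappa(G)/(2^b\epsilon^2)$. Conversely, $\lceil\log_2k\rceil$ bits suffice: privatize $v_1$ once, then send the invariants $v_1^{-1}v_t$.

**Lifetime budget.** In Setting B, the one-time error $O(1/(n\eta^2))$ is attainable if and only if $\epsilon=\Omega(k)$.

Among primitive groups, the inexpensive ones can be described exactly.

**Corollary 4.4.** *Along a family of primitive groups, $\kappa(G)$ is bounded if and only if the groups have abelian subgroups of bounded index.*

*Proof.* An abelian subgroup of index $i$ forces $d_\rho\le i$, so $\kappa(G)\le i$.

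Conversely, $\sum_\rho D_\rho\ge k/2$, so some $\rho$ has $d_\rho\le4\kappa(G)$. This $\rho$ is faithful. Otherwise its kernel would be transitive, by primitivity, and would fix only the constant functions. Jordan's theorem [17] states that a finite subgroup of $GL_d(\mathbb C)$ has an abelian subgroup whose index is bounded in terms of $d$. ∎

**Limitations.** The constants in our upper and lower bounds are far apart. The lower bound needs large $n$ and concerns pure privacy without feedback from the server. Relabeling privacy also protects the pattern of a sequence only through (P2), which matters when the pattern is correlated with the values.

For large $\epsilon$, dimensions and multiplicities no longer determine the error. To see this, publish a uniform $H:V\to\{\pm1\}$. Store $\sigma_0\in G$, equal to the identity with probability $1/2$ and uniform otherwise. Report $z_tH(\sigma_0v_t)$, with IRR noise of mean $\beta$. Then (P1) holds with $e^\epsilon=|G|+1$, and
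$$\mathbb E[Y_tH(w)]=\tfrac\beta2\big(\mathbf 1[v_t=w]+1/k\big).$$
So the affine group modulo a prime $k$ admits error $O(1/(n\eta^2))$ at $\epsilon=2\ln k$. The group $S_k$ needs $\epsilon=\Omega(k)$, although both groups are 2-transitive.

## 5 Related Work

Memoization with two rounds of randomization originates with RAPPOR [2], and our question comes from the hashing and the permutation-based definition of [1].

The closest earlier guarantee is that of Ding, Kulkarni and Yekhanin [3]. They bound the privacy loss between sequences with the same equality pattern by the number of distinct values times the per-value budget. With $k$ distinct values, this accounting leads to variance of order $k^2/(n\epsilon^2)$. The optimum for $\epsilon\le1$ is $k/(n\epsilon^2)$. The upper bound in that special case follows readily from the correlated noise of Bun, Nelson and Stemmer [6] and of Ohrimenko, Wirth and Wu [5].

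Naor and Vexler [4] analyze chained randomizers for constant data and obtain an upper bound in which the two budgets multiply. Their untrackability differs from (P2), and our lower bound uses evolving data. The works [5, 18] keep full LDP by restricting how often the data or their distribution change, whereas we allow arbitrary sequences.

Definition 3.1 is an instance of policy-based privacy [11, 12]. Edmonds, Nikolov and Ullman [10] characterize one-time linear queries under LDP by factorization norms. Setting C with $b=\infty$ is closest to their problem, which has no per-step or communication constraint.

Our lower bound uses several known tools. Barnes, Chen and Özgür [14] applied Fisher information and the van Trees inequality to LDP. The operator-norm consequence of (5) is the basic estimate for quasirandom groups [15]. The martingale in Lemma 4.3 is due to Maurey [16]. To our knowledge, the characterization for general groups and the reduction of arbitrary stateful clients in Lemma 4.2 are new.

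## 6 Conclusion and Perspectives

For $\epsilon,\eta\le1$, the cost of hiding a transitive group of relabelings is set by the dimensions of the irreducible summands of its action. One-bit hashing with a secret, memoized hyperplane attains this cost in long collections. Counter offsets can be hidden at no cost in $k$, while arbitrary relabelings cost a factor $k$.

Three questions remain open: the error for general groups at large $\epsilon$, the dependence on intermediate report lengths in Setting C, and the exact constants.
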